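\documentclass[a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb R}\def\PP{\mathbb P}\def\EE{\mathbb E}\def\T{^{\top}}
\def\Ab{\mathsf A}\def\Bb{\mathsf B}\def\Cb{\mathsf C}\def\Db{\mathsf D}
\def\Eb{\mathsf E}\def\Gb{\mathsf G}\def\Hb{\mathsf H}\def\Ib{\mathsf I}
\def\Mb{\mathsf M}\def\Qb{{\mathsf Q}}\def\Rb{\mathsf R}\def\Tb{\mathsf T}
\def\Ub{\mathsf U}
\def\av{\mathbf a}\def\bv{\mathbf b}\def\dv{\mathbf d}\def\e{\mathbf e}
\def\h{\mathbf h}\def\s{\mathbf s}\def\uv{\mathbf u}\def\vv{\mathbf v}
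\def\x{{\mathbf x}}\def\y{\mathbf y}\def\z{\mathbf z}\def\lam{\bm\lambda}
\def\svec{\operatorname{svec}}

\title{Distributionally robust standard quadratic optimization\\ with Wasserstein ambiguity under arbitrary norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard quadratic optimization problem (StQP) asks for the least value of a quadratic form on the standard simplex. Its distributionally robust version replaces the form by its worst expectation over a Wasserstein ball. Bomze, de Vicente, Lisser and Zhang proved that this is again an StQP if transport is measured in the Frobenius or the maximum norm. We determine all norms with this property, allowing additional variables: they are the norms for which $\x\mapsto\|\x\x\T\|^*$ is piecewise linear-quadratic on the simplex. For every other norm, no StQP and no mixed-binary quadratic problem with data piecewise rational in the sample reproduces the optimal value. Among the $\ell_q$-norms exactly $q\in\{1,2,\infty\}$ qualify, and for $q=1$ we obtain an StQP with $10n+13$ variables. We also construct a norm in this class whose out-of-sample guarantee under Gaussian noise is optimal among permutation-invariant penalties, up to a constant and at every decision. Every quadratic penalty loses a factor of order at least $n^{1/4}$ at some decision.
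\end{abstract}
\textbf{Keywords:} piecewise linear-quadratic function, exact augmented Lagrangian, Manhattan norm, sorted $\ell_1$-norm, Gaussian Orthogonal Ensemble

\section{Introduction}

\subsection{Motivation and historical remarks}

Let $\Delta_k:=\{\y\in\R^k_+:\e\T\y=1\}$, where $\e$ is the all-ones vector. A standard quadratic optimization problem of \emph{order} $k$ is a problem
\begin{equation}\tag{StQP}
\min_{\y\in\Delta_k}\y\T\Mb\y
\end{equation}
with a symmetric, possibly indefinite matrix $\Mb$. The class contains the maximum clique problem \cite{MS} and is therefore NP-hard. It also has a well-developed theory of bounds and relaxations, see e.g.\ \cite{BLT}. If the data matrix is uncertain, it is thus useful to know whether protection against the uncertainty leads out of the class.

Several models are known to stay inside. This was shown for robust StQPs with certain uncertainty sets in \cite{BKL}, and for chance-constrained StQPs with certain distributions in \cite{BV}. Our starting point is the work of Bomze, de Vicente, Lisser and Zhang \cite{BVLZ} on the problem
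\begin{equation}\label{DR}\tag{DRStQP}
\min_{\x\in\Delta_n}\ \sup_{\PP\in\mathbb B_{\theta,p}(\widehat{\PP}_N)}\EE_\PP[\x\T\widetilde\Qb\x]\,,
\end{equation}
where $\mathbb B_{\theta,p}(\widehat{\PP}_N)$ is the $p$-Wasserstein ball of radius $\theta$ around the empirical distribution of a sample with mean $\overline\Qb$. Their main result \cite[Theorem~3.2]{BVLZ} identifies \eqref{DR} under the Frobenius norm with the StQP given by $\overline\Qb+\theta\Ib$. They obtain a similar formula for the maximum norm \cite[Theorem~A.3]{BVLZ}. For the Manhattan norm they show that the latter argument fails, and give no StQP. The subsequent paper \cite{BVK} treats the worst-case Value-at-Risk, and arrives at a mixed-integer nonlinear problem for general norms.

For any norm, Wasserstein duality \cite{MK,GK} turns the inner supremum into the sample average plus a dual norm penalty. We ask when the resulting problem is an StQP, and answer this question for all norms.

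The choice of norm also matters statistically. Radii of order $N^{-1/2}$ are known to suffice in broad classes of Wasserstein models \cite{Gao,WLM}. For \eqref{DR}, the guarantee of \cite[Theorem~B.5]{BVLZ}, which holds simultaneously for all decisions, uses a Frobenius radius of order $n/\sqrt N$. The usual bound on the spectral norm of a random matrix \cite[Section~4.4]{Ver} lowers this to $\sqrt{n/N}$. We will see that the optimal guarantee cannot be reached by any quadratic penalty, but is reached within the larger class found here.

\subsection{Notations, contributions and organization of the paper}

\subsubsection*{Vectors, matrices and norms.}
Throughout, $n\ge2$, $\Delta:=\Delta_n$ and $[n]:=\{1,\dots,n\}$. The absolute values of the entries of $\x$, in decreasing order, are $x_{(1)}\ge\dots\ge x_{(n)}$. We write $\e_i$ for the standard basis vectors, $\mathcal S^n$ for the symmetric $n\times n$ matrices, $\Ib$ for the identity, $\Eb:=\e\e\T$, and $\langle\cdot,\cdot\rangle_F$, $\|\cdot\|_F$ for the Frobenius inner product and norm. Dual norms carry a star. The vector $\svec(\Ub)$ lists the entries $u_{ii}$ and $\sqrt2u_{ij}$, $i<j$. As in \cite{BVLZ}, the $\ell_q$-norm on $\mathcal S^n$ is $\|\svec(\Ub)\|_q$, so that $q=1,2,\infty$ give the Manhattan, Frobenius and maximum norms.

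\subsubsection*{Data and random matrices.}
A sample $\widehat\Qb_1,\dots,\widehat\Qb_N\in\mathcal S^n$ has empirical distribution $\widehat{\PP}_N$ and mean $\overline\Qb$. We write $\widetilde{\Gb}\sim\mathrm{GOE}(n)$ if $\svec(\widetilde{\Gb})$ is centered Gaussian with covariance matrix $2\Ib$.

\subsubsection*{Main contributions and organization.}
This paper
\begin{itemize}
\item extends \cite[Theorem~3.2]{BVLZ} to every norm with a piecewise linear-quadratic penalty, and proves that it extends to no other norm, even under a much weaker notion of reformulation (Theorem~\ref{thm:main});
\item embeds any quadratic problem over a polytope exactly into an StQP of linear order (Theorem~\ref{thm:embed}), which yields order $O(n)$ for the Manhattan and cut norms;
\item characterizes the smooth decision-dependent radii that lead to an StQP (Corollary~\ref{cor:dd}); and
\item constructs a norm with an StQP of order $O(n\log n)$ and an out-of-sample guarantee that is optimal up to a constant (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
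\end{itemize}
Section~\ref{sec:basics} studies penalized StQPs in general. Section~\ref{sec:DR} contains the reformulations of \eqref{DR}, and Section~\ref{sec:oos} the out-of-sample guarantees. Calculations for particular norms and a concentration bound are deferred to the appendices.

\section{Basics on penalized StQPs}\label{sec:basics}

\subsection{The setting}

Fix a norm $\|\cdot\|$ on $\mathcal S^n$, $p\ge1$ and $\theta>0$. The ball $\mathbb B_{\theta,p}(\widehat{\PP}_N)$ consists of the laws of all random matrices $\widetilde\Qb$ that can be coupled with some $\widetilde\Qb'\sim\widehat{\PP}_N$ so that $\EE\|\widetilde\Qb-\widetilde\Qb'\|^p\le\theta^p$. We call
\[
r(\x):=\|\x\x\T\|^*=\max\{\x\T\Ub\x:\|\Ub\|\le1\}\,,\qquad\x\in\Delta\,,
\]
the \emph{penalty} of the norm. It is known \cite[Theorem~2.6]{BVLZ} that
\begin{equation}\label{eq:inner}
\sup_{\PP\in\mathbb B_{\theta,p}(\widehat{\PP}_N)}\EE_\PP[\x\T\widetilde\Qb\x]=\x\T\overline\Qb\x+\theta\,r(\x)\,.
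\end{equation}
Indeed, Jensen's inequality gives ``$\le$'', and a translation of $\widehat{\PP}_N$ attains the bound.

We say that $g:\Delta\to\R$ is \emph{weakly convex} if it is continuous and $g(\x)+\frac c2\x\T\x$ is convex for some $c$. Every penalty is weakly convex, being a maximum of quadratic forms with bounded matrices. We will study
\[
v_g(\Cb):=\min_{\x\in\Delta}\,[\x\T\Cb\x+g(\x)]\,,\qquad\Cb\in\mathcal S^n\,.
\]
This function is continuous, and the optimal value of \eqref{DR} is $v_{\theta r}(\overline\Qb)$.

Any real number is the value of an StQP of order one. So a meaningful notion of reformulation has to restrict how the new data are obtained from the old. We use a generous one.

\begin{definition}\label{def:arith}
A function is \emph{piecewise rational} if there are finitely many quotients of real polynomials such that, at each point, one of them is defined and equals the function. A problem depending on a real data vector has an \emph{arithmetic reformulation} if there are finitely many problems
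\begin{equation}\label{QP}\tag{QP}
\min\{\z\T\Hb\z:\Ab\z=\bv,\ \z\ge\bm0\}
\end{equation}
of arbitrary sizes, with the entries of $(\Hb,\Ab,\bv)$ piecewise rational in the data, such that its optimal value always equals the attained optimal value of one of them.
\end{definition}

This covers StQPs of any order whose matrix is computed by a bounded number of arithmetic operations and comparisons, with arbitrary real constants. It also covers mixed-binary linear and quadratic problems with such data: enumerate the binary vectors, and write linear terms by means of a variable fixed at one. No relation between optimal solutions is required.

The next lemma uses the classical argument for the rationality of solutions to quadratic problems, cf.\ \cite{Vav}.

\begin{lemma}\label{lem:rational}
The optimal value of a problem with an arithmetic reformulation is piecewise rational in the data.
\end{lemma}
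\begin{proof}
Let $\z$ be a minimizer of \eqref{QP} with minimal support $I$, where $\Hb$ is symmetric. If $I=\emptyset$, the value is zero. Otherwise keep the columns of $\Ab$ indexed by $I$, and then a maximal independent set of rows, to obtain a system $\Ab_0\z_I=\bv_0$. By optimality there is $\lam$ with
\[
\Hb_{II}\z_I=\Ab_0\T\lam\,,\qquad\Ab_0\z_I=\bv_0\,.
\]
This square system is nonsingular. Indeed, a nonzero solution $(\dv,\bm\mu)$ of the homogeneous system has $\dv\ne\bm0$ and $\dv\T\Hb_{II}\dv=\dv\T\Hb_{II}\z_I=0$, so moving along $\dv$ or $-\dv$ would give a minimizer with smaller support. By Cramer's rule, the optimal value is given by one of finitely many rational functions of $(\Hb,\Ab,\bv)$. Substituting piecewise rational entries proves the claim.
\end{proof}

\subsection{Role of piecewise linear-quadratic penalties}

A function is \emph{piecewise linear-quadratic} (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two \cite[Definition~10.20]{RW}. It is essential that the pieces are polyhedra. Note that on $\Delta$ every such polynomial can be written as a quadratic form.

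\begin{proposition}\label{prop:lift}
If $g:\Delta\to\R$ is PLQ, then there are $k$, $\Mb\in\mathcal S^k$ and $\Tb\in\R^{n\times k}$ with columns in $\Delta$ such that
\begin{equation}\label{eq:lift}
g(\x)=\min\{\y\T\Mb\y:\y\in\Delta_k,\ \Tb\y=\x\}\quad\text{for all }\x\in\Delta\,.
\end{equation}
\end{proposition}
\begin{proof}
Adding a constant to $g$ amounts to adding it to all entries of $\Mb$, so assume $g\le0$. Restriction to segments shows that $g$ is Lipschitz, say with constant $L$ for $\|\cdot\|_1$. Let $g(\x)=\x\T\Rb_j\x$ on polytopes $P_j$ with union $\Delta$, and let the columns of $\Tb_j$ be the vertices of $P_j$. Put $\Tb:=(\Tb_1,\Tb_2,\dots)$. Let $\Mb$ have diagonal blocks $\Tb_j\T\Rb_j\Tb_j$ and all other entries equal to $2L$.

Take $\y\in\Delta_k$ and let $\lambda_j$ be the sum of its $j$-th block. Then $\x:=\Tb\y=\sum_j\lambda_j\x_j$, where $\x_j\in P_j$ is the image of the normalized block (arbitrary if $\lambda_j=0$). We have $\|\x-\x_j\|_1\le2(1-\lambda_j)$, and therefore
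\[
\y\T\Mb\y=\sum_j\bigl[\lambda_j^2g(\x_j)+2L\lambda_j(1-\lambda_j)\bigr]\ge\sum_j\lambda_j\bigl[g(\x_j)+L\|\x-\x_j\|_1\bigr]\ge g(\x)\,.
\]
If $\x\in P_j$, a vector $\y$ supported in the $j$-th block gives equality.
\end{proof}

The converse is the key step. We will use that a proper, lower semicontinuous convex function is PLQ if and only if its conjugate is PLQ \cite[Theorem~11.14]{RW}.

\begin{theorem}\label{thm:rigid}
Let $g:\Delta\to\R$ be weakly convex. Suppose that there are finitely many real polynomials $p_j$ and $q_j\not\equiv0$ with
\begin{equation}\label{eq:prod}
\prod_j\bigl(q_j(\Cb)\,v_g(\Cb)-p_j(\Cb)\bigr)=0\quad\text{for all }\Cb\in\mathcal S^n\,,
\end{equation}
as is the case if $v_g$ is piecewise rational. Then $g$ is PLQ.
\end{theorem}
\begin{proof}
Extend $g$ by $+\infty$ outside $\Delta$, and choose $c$ such that $f(\x):=g(\x)+\frac c2\x\T\x$ is convex. For $(\Ab,\bv)\in\mathcal S^n\times\R^n$ put
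\[
F(\Ab,\bv):=\max_{\x\in\Delta}\bigl[\bv\T\x-\tfrac12\x\T\Ab\x-g(\x)\bigr]=-v_g\bigl(\tfrac12(\Ab-\bv\e\T-\e\bv\T)\bigr)\,.
\]
For $\Ab\succ c\Ib$ the maximizer $\x(\Ab,\bv)$ is unique, hence continuous, and it equals $\nabla_\bv F(\Ab,\bv)$. It is characterized by $\bv-(\Ab-c\Ib)\x\in\partial f(\x)$. Consequently,
\begin{equation}\label{eq:char}
\x\bigl(\Ab+\Bb,\ \bv+\Bb\,\x(\Ab,\bv)\bigr)=\x(\Ab,\bv)\quad\text{if }\Ab\succ c\Ib\text{ and }\Ab+\Bb\succ c\Ib\,.
\end{equation}

The argument of $v_g$ above is a surjective linear function of $(\Ab,\bv)$. So $F$ satisfies an identity of the form \eqref{eq:prod}, whose polynomials we again call $p_j,q_j$. Let $\omega$ be the product of all $q_j$ and of all nonzero polynomials among the $p_iq_j-p_jq_i$. Where $\omega\ne0$, distinct rational functions $p_j/q_j$ take distinct values. By continuity, $F$ coincides with a single one of them near each point of the open set $\Omega:=\{(\Ab,\bv):\Ab\succ c\Ib,\ \omega(\Ab,\bv)\ne0\}$.

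\emph{Step 1: on $\Omega$, all third derivatives of $F$ with respect to $\bv$ vanish.} Fix $(\Ab,\bv)\in\Omega$ and $\av\in\R^n$. Near the origin, the function
\[
w(\tau,\sigma):=\av\T\x(\Ab+\tau\av\av\T,\bv+\sigma\av)=\frac{\partial}{\partial\sigma}F(\Ab+\tau\av\av\T,\bv+\sigma\av)
\]
is a quotient of polynomials with nonvanishing denominator. Put $w_0(\sigma):=w(0,\sigma)$. By \eqref{eq:char} with $\Bb=\tau\av\av\T$, we have for small $\tau$ and $\sigma$
\[
w\bigl(\tau,\sigma+\tau w_0(\sigma)\bigr)=w_0(\sigma)\,.
\]
(This is the constancy of a solution of Burgers' equation along characteristics.) For fixed small $\tau$, the univariate rational functions
\[
\varphi_\tau(\sigma):=\sigma+\tau w_0(\sigma)\,,\qquad\psi_\tau(\sigma):=\sigma-\tau w(\tau,\sigma)
\]
thus satisfy $\psi_\tau(\varphi_\tau(\sigma))=\sigma$ near zero, hence identically. Degrees of rational functions multiply under composition. So $\varphi_\tau$ has degree one, that is, it has a single, simple pole on the Riemann sphere. Now take small nonzero $\tau\ne\tau'$. Since $\tau'\varphi_\tau(\sigma)-\tau\varphi_{\tau'}(\sigma)=(\tau'-\tau)\sigma$, one of $\varphi_\tau,\varphi_{\tau'}$ has its pole at infinity, and is therefore affine. Hence $w_0$ is affine, and the third derivative of $F(\Ab,\cdot)$ at $\bv$ in direction $\av$ is zero. As $\av$ is arbitrary, polarization proves the claim.

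\emph{Step 2: the pieces are polyhedral.} Choose $\Ab_0\succ c\Ib$ with $\omega(\Ab_0,\cdot)\not\equiv0$ and put $F_0:=F(\Ab_0,\cdot)$. By Step~1, $F_0$ is a polynomial of degree at most two near each point of a dense subset of $\R^n$. Each such polynomial equals one of the rational functions $(p_j/q_j)(\Ab_0,\cdot)$, so only finitely many occur. Since $\nabla F_0$ is continuous, there are finitely many distinct affine maps such that $\nabla F_0$ agrees with one of them at every point of $\R^n$. For each pair of these maps, choose a hyperplane containing all points where the two agree. On each open cell of the resulting arrangement the maps differ pairwise at every point. By connectedness, $\nabla F_0$ equals one of them throughout the cell. Thus $F_0$ is PLQ.

Finally, $F_0$ is the conjugate of the proper, lower semicontinuous convex function $g(\x)+\frac12\x\T\Ab_0\x$. This function is therefore PLQ, and so is $g$.
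\end{proof}

\section{Distributionally robust StQP}\label{sec:DR}

\subsection{Deterministic reformulations; the admissible norms}

We can now state our main result. The case $k=n$, $\Tb=\Mb=\Ib$ of \eqref{eq:main} is the reformulation in \cite[Theorem~3.2]{BVLZ}.

\begin{theorem}\label{thm:main}
For any norm on $\mathcal S^n$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The penalty $r(\x)=\|\x\x\T\|^*$ is PLQ on $\Delta$.
\item There are $k$, $\Mb\in\mathcal S^k$ and $\Tb\in\R^{n\times k}$ with columns in $\Delta$, depending only on the norm, such that for all $p\ge1$, all $\theta>0$ and all samples
\begin{equation}\label{eq:main}
\min_{\x\in\Delta}\ \sup_{\PP\in\mathbb B_{\theta,p}(\widehat{\PP}_N)}\EE_\PP[\x\T\widetilde\Qb\x]=\min_{\y\in\Delta_k}\y\T\bigl(\Tb\T\overline\Qb\Tb+\theta\Mb\bigr)\y\,,
\end{equation}
and $\Tb$ maps the set of minimizers on the right onto the set of minimizers on the left.
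\item For at least one choice of $p\ge1$, $\theta>0$ and $N\ge1$, problem \eqref{DR}, with the sample as data, has an arithmetic reformulation.
\item For at least one $\theta>0$, the optimal value of \eqref{DR} is piecewise rational in $\overline\Qb$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (a) and apply Proposition~\ref{prop:lift} to $r$. On the right of \eqref{eq:main}, minimize first over all $\y$ with $\Tb\y=\x$. The result is \eqref{eq:inner}, which proves (b). Clearly (b) implies (c). Lemma~\ref{lem:rational}, restricted to samples of $N$ equal matrices, shows that (c) implies (d). Theorem~\ref{thm:rigid} with $g=\theta r$ shows that (d) implies (a).
\end{proof}

We call a norm \emph{admissible} if it has these properties. One might hope to treat other norms by a procedure whose length, or whose number of variables, grows with the encoding length of the sample. For semialgebraic norms this fails as well. We use Hilbert's irreducibility theorem in the following form \cite[Chapter~9]{Lang}: if $\mathbb K$ is a number field and finitely many irreducible polynomials in $\mathbb K[X_1,\dots,X_m,t]$ of positive degree in $t$ are given, then the points of $\mathbb Q^m$ at which all of them specialize to irreducible polynomials in $\mathbb K[t]$ of the same degree, and at which a given nonzero polynomial does not vanish, are dense in $\R^m$.

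\begin{corollary}\label{cor:hilbert}
Suppose that the norm is not admissible and has a semialgebraic unit ball. Then for every $\theta>0$ and every number field $\mathbb K\subset\R$ there is a rational $\overline\Qb$ for which the optimal value of \eqref{DR} is not in $\mathbb K$. In particular, it is not the optimal value of any StQP with entries in $\mathbb K$.
\end{corollary}
\begin{proof}
The function $v:=v_{\theta r}$ is semialgebraic, so $P(\Cb,v(\Cb))\equiv0$ for some real polynomial $P\ne0$. Suppose that $v(\Cb)\in\mathbb K$ for all rational $\Cb$. Write $P=\sum_i\alpha_iP_i$, with real numbers $\alpha_i$ linearly independent over $\mathbb K$ and nonzero $P_i\in\mathbb K[\Cb,t]$. Then $P_1(\Cb,v(\Cb))=0$ for all rational $\Cb$. Factor $P_1$ over $\mathbb K$. For a dense set of rational $\Cb$, the irreducible factors of degree zero in $t$ do not vanish, and those of degree at least two have no root in $\mathbb K$. At these points, $v(\Cb)$ is a root of a factor of degree one. By continuity \eqref{eq:prod} holds, so $r$ is PLQ, a contradiction. The last claim follows from the proof of Lemma~\ref{lem:rational}.
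\end{proof}

\subsection{Reformulations of small order}

Proposition~\ref{prop:lift} rests on the familiar vertex representation of a polytope, cf.\ \cite{BLT}, so $k$ may be exponential in $n$. In the form \eqref{eq:main} this is sometimes unavoidable (Proposition~\ref{prop:exp}). We now avoid it by letting the StQP depend nonlinearly on $\overline\Qb$. The idea of treating multipliers as variables and penalizing the optimality conditions is due to Di Pillo and Grippo \cite{DG}. We need a version that is quadratic, lives on a simplex, and is exact for all objectives with one penalty parameter and without regularity assumptions.

\begin{theorem}\label{thm:embed}
Let $\Ab\in\R^{l\times k}$ and let $P=\{\z\in\R^k_+:\Ab\z=\bv\}$ be nonempty and bounded. There are $\rho>0$ and a simplex $\Sigma\subset\R^k_+\times\R^k_+\times\R^l$, depending only on $(\Ab,\bv)$, such that for all $\Hb\in\mathcal S^k$ with $\|\Hb\|_F\le1$
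\[
\min_{\z\in P}\z\T\Hb\z=\min_{(\z,\s,\lam)\in\Sigma}\,[L+\rho\,\Pi]\,,
\]
where
\[
L:=\z\T\Hb\z-2\lam\T(\Ab\z-\bv)\,,\qquad\Pi:=\|\Ab\z-\bv\|_2^2+\|\Hb\z-\Ab\T\lam-\s\|_2^2+\z\T\s\,.
\]
The minimizers on the left are exactly the $\z$-parts of the minimizers on the right. In barycentric coordinates, the right-hand problem is an StQP of order $2k+l+1$.
\end{theorem}
\begin{proof}
Let $v$ be the left-hand value and $\z$ a minimizer. By the optimality conditions, $\Hb\z$ lies in the cone generated by the rows of $\Ab$, their negatives, and the $\e_i$ with $z_i=0$. By Carath\'eodory's theorem it is a nonnegative combination of linearly independent generators. There are finitely many such families, and $\|\Hb\z\|_2\le\|\z\|_2$ is bounded on $P$. Hence there is $B>0$, depending only on $(\Ab,\bv)$, such that each minimizer $\z$ extends to a triple with $\s\ge\bm0$, $\Pi=0$ and $\|(\z,\s,\lam)\|_1\le B$. This triple has $L+\rho\Pi=v$, and it belongs to the simplex
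\[
\Sigma:=\{(\z,\s,\lam):\z\ge\bm0,\ \s\ge\bm0,\ \lam\ge-B\e,\ \e\T\z+\e\T\s+\e\T\lam\le B\}\,.
\]

For $I\subseteq[k]$ put $P_I:=\{\z\in P:\z_I=\bm0\}$ and $\eta_I(\z):=(\|\Ab\z-\bv\|_2^2+\|\z_I\|_2^2)^{1/2}$. There is a constant $h$ such that, for all $I$ and all points of $\Sigma$,
\[
\operatorname{dist}(\z,P_I)\le h\,\eta_I(\z)\ \text{ if }P_I\ne\emptyset\,,\qquad1\le h\,\eta_I(\z)\ \text{ if }P_I=\emptyset\,.
\]
The first inequality is Hoffman's error bound \cite{Hof}, and the second follows from compactness. Let $\Gamma$ bound $|L-v|$ on $\Sigma$ for all $\|\Hb\|_F\le1$.

Given $(\z,\s,\lam)\in\Sigma$, choose $I:=\{i:z_i\le s_i\}$ and $J:=[k]\setminus I$. Then $\|\z_I\|_2^2+\|\s_J\|_2^2\le\z\T\s$. So $\eta_I(\z)$, $\|\s_J\|_2$ and the norm of $\bm\varepsilon:=\Hb\z-\Ab\T\lam-\s$ are all at most $\sqrt\Pi$. If $P_I=\emptyset$, then $v\le L+\Gamma\le L+\Gamma h^2\Pi$. Otherwise pick $\z+\dv\in P_I$ with $\|\dv\|_2\le h\sqrt\Pi$. Using $\Ab\dv=\bv-\Ab\z$ and $\dv_I\T\s_I=-\z_I\T\s_I\le0$, we get
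\begin{align*}
v\le(\z+\dv)\T\Hb(\z+\dv)&=L+2\dv\T(\s+\bm\varepsilon)+\dv\T\Hb\dv\\
&\le L+2\|\dv\|_2\bigl(\|\s_J\|_2+\|\bm\varepsilon\|_2\bigr)+\|\dv\|_2^2\le L+(4h+h^2)\Pi\,.
\end{align*}
With $\rho:=1+\max\{\Gamma h^2,4h+h^2\}$ we thus have $L+\rho\Pi\ge v+\Pi$ on $\Sigma$. So the two values agree. Each minimizer on the right has $\Pi=0$, whence $\z\in P$ and $\z\T\Hb\z=v$.
\end{proof}

\begin{corollary}\label{cor:small}
Let $P$ be as in Theorem~\ref{thm:embed}. Suppose that $\Tb P=\Delta$ and
\[
r(\x)=\min\{\z\T\Rb\z:\z\in P,\ \Tb\z=\x\}\quad\text{for all }\x\in\Delta\,.
\]
Then \eqref{DR} has the same optimal value as an StQP of order $2k+l+1$ whose entries are rational functions of $(\overline\Qb,\theta)$. A fixed linear map sends the solution set of this StQP onto that of \eqref{DR}.
\end{corollary}
\begin{proof}
Put $\Hb:=\Tb\T\overline\Qb\Tb+\theta\Rb$ and $\kappa:=1+\|\Hb\|_F^2$. Apply Theorem~\ref{thm:embed} to $\Hb/\kappa$ and multiply the objective by $\kappa$.
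\end{proof}

These results settle the question for the common matrix norms.

\begin{theorem}\label{thm:norms}
Let $p\ge1$ and $\theta>0$.
\begin{enumerate}[label=(\roman*)]
\item For every Schatten norm, and for every operator norm induced by a norm on $\R^n$, \eqref{DR} is the StQP given by $\overline\Qb+\theta\Ib$.
\item For the Manhattan norm, \eqref{DR} is equivalent to an StQP of order $10n+13$. For the cut norm $\max_{I,J\subseteq[n]}|\sum_{i\in I,j\in J}u_{ij}|$, order $5n+7$ suffices.
\item The $\ell_q$-norm is admissible if and only if $q\in\{1,2,\infty\}$.
\item For $n\ge3$, the polyhedral norm $\max\{\max_{i,j}|u_{ij}|,\frac14\sum_{i,j}|u_{ij}|\}$ is not admissible.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:norms}. The unit ball in (iv) is a budgeted uncertainty set in the sense of \cite{BS}. Thus polyhedrality of the norm is neither necessary nor sufficient.

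\subsection{Decision-dependent radius and other ambiguity sets}

Following \cite[Section~3.2]{BVLZ}, we now let the radius be a function of the decision.

\begin{corollary}\label{cor:dd}
Let $\theta(\cdot)$ be a fixed positive function, twice continuously differentiable near $\Delta$. Then \eqref{DR} with radius $\theta(\x)$ has an arithmetic reformulation if and only if $\theta(\x)r(\x)$ is PLQ, and in this case it is equivalent to an StQP. For the Frobenius norm this happens if and only if $\theta(\x)=\x\T\Mb\x/\x\T\x$ on $\Delta$ for some $\Mb\in\mathcal S^n$.
\end{corollary}
\begin{proof}
The function $g(\x):=\theta(\x)r(\x)$ is the maximum of the functions $\theta(\x)\x\T\Ub\x$, $\|\Ub\|\le1$, whose Hessians are uniformly bounded on $\Delta$. So $g$ is weakly convex, and the proof of Theorem~\ref{thm:main} applies. For the Frobenius norm, $g(\x)=\theta(\x)\x\T\x$ has a continuous Hessian relative to the affine hull of $\Delta$. If $g$ is PLQ, this Hessian takes finitely many values and is therefore constant.
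\end{proof}

For example, \cite{BVLZ} proposes $\theta(\x)=1/\x\T\Rb\x$ with a given strictly copositive $\Rb$ and the Frobenius norm. The condition then reads $(\x\T\x)(\e\T\x)^2\equiv(\x\T\Rb\x)(\x\T\Mb\x)$. Since $\x\T\x$ is irreducible over $\R$, it can be met only if $\Rb$ is a multiple of $\Ib$ or of $\Eb$.

\begin{remark}
Let $\mathcal D$ be any nonempty ambiguity set with bounded set of means, for instance a Wasserstein ball with support constraints. Then $g(\x):=\sup_{\PP\in\mathcal D}\EE_\PP[\x\T\widetilde\Qb\x]$ is weakly convex. So the problem with objective $\x\T(\Cb+\widetilde\Qb)\x$ and data $\Cb$ has an arithmetic reformulation if and only if $g$ is PLQ, and then it is an StQP.
\end{remark}

\section{Out-of-sample performance guarantees}\label{sec:oos}

Let the sample be i.i.d.\ with mean $\Qb_{\rm true}$, and put $\Db:=\Qb_{\rm true}-\overline\Qb$. By \eqref{eq:inner}, the robust objective bounds the true expected cost at all decisions precisely if $\x\T\Db\x\le\theta r(\x)$ on $\Delta$. We look for the smallest penalty for which this holds with high probability.

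\subsection{Guarantees under a sub-Gaussian assumption}

\begin{assumption}\label{ass}
There is $K>0$ with $\EE\exp\langle\Ub,\widehat\Qb_1-\Qb_{\rm true}\rangle_F\le\exp(K^2\|\Ub\|_F^2/2)$ for all $\Ub\in\mathcal S^n$.
\end{assumption}

The GOE model $\widehat\Qb_1-\Qb_{\rm true}\sim\mathrm{GOE}(n)$ satisfies this with $K=\sqrt2$.

We combine two polyhedral norms on $\R^n$. By \cite[Theorem~1.1]{BN}, some polytope between the Euclidean balls of radii $1$ and $2$ is the projection of a polyhedron with $O(n)$ variables and inequalities. Intersecting it with its negative and halving gives the unit ball of a norm $\nu_1$ with a description of the same order of size, and with
\[
\|\uv\|_2\le\nu_1(\uv)\le2\|\uv\|_2\,.
\]
The second norm is a centered version of the sorted $\ell_1$-norm of \cite{SLOPE}. The weights are a dyadic version of those used for sparse regression in \cite{BLTs}; see \cite{LN} for an entrywise matrix variant in sparse PCA. For $i\in[n]$ with $2^j\le i<2^{j+1}$ put $w_i:=\sqrt{\log(en/2^j)}$, and let
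\[
S(\uv):=\sum_{i=1}^nw_iu_{(i)}\,,\qquad\nu_2(\uv):=\min_{t\in\R}\bigl[S(\uv-t\e)+|t|\sqrt n\,\bigr]\,.
\]
Since $1\le w_i^2\le\log(2en/i)$, we have for real $s\in[1,n]$
\begin{equation}\label{eq:w}
\sum_{i\le s}w_i^2\le\int_0^s\log(2en/t)\,\mathrm dt\le3s\log(en/s)\,.
\end{equation}
Our transport norm, with penalty $r_\diamond$, is
\[
\|\Ub\|_\diamond:=\max_{\uv,\vv\ne\bm0}\frac{2\,|\uv\T\Ub\vv|}{\nu_1(\uv)\nu_2(\vv)+\nu_2(\uv)\nu_1(\vv)}\,.
\]

\begin{theorem}\label{thm:upper}
Consider \eqref{DR} with the norm $\|\cdot\|_\diamond$ and any $p\ge1$.
\begin{enumerate}[label=(\roman*)]
\item We have $r_\diamond=\nu_1\nu_2$, and the problem is equivalent to an StQP of order $O(n\log n)$.
\item For $\x\in\Delta$ and $s:=1/\x\T\x\in[1,n]$, we have $r_\diamond(\x)\le7\sqrt{s\log(en/s)}\;\x\T\x$.
\item Let Assumption~\ref{ass} hold, let $\beta\in(0,1)$ and $\theta:=256K\sqrt{\log(2/\beta)/N}$. With probability at least $1-\beta$, we have $|\x\T\Db\x|\le\theta r_\diamond(\x)$ for all $\x\in\Delta$. On this event, the optimal value $\widehat J$ and any optimal solution $\widehat\x$ satisfy
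\[
\widehat\x\T\Qb_{\rm true}\widehat\x\le\widehat J\le\min_{\x\in\Delta}\bigl[\x\T\Qb_{\rm true}\x+2\theta r_\diamond(\x)\bigr]\,.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Taking $\uv=\vv=\x$ shows $r_\diamond(\x)\le\nu_1(\x)\nu_2(\x)$. Choose $\av_i$ with $\nu_i^*(\av_i)=1$ and $\av_i\T\x=\nu_i(\x)$. Then $\Ub=\frac12(\av_1\av_2\T+\av_2\av_1\T)$ has $\|\Ub\|_\diamond\le1$ and attains the bound. Hence, for large $R$,
\[
r_\diamond(\x)=\min\{\alpha_1\alpha_2:\nu_i(\x)\le\alpha_i\le R,\ i=1,2\}\quad\text{on }\Delta\,.
\]
The norm $S$ is a nonnegative combination of at most $1+\log_2n$ norms of the form $u_{(1)}+\dots+u_{(j)}=\min_{\tau}[j\tau+\sum_i\max\{|u_i|-\tau,0\}]$. So the polytope of feasible $(\x,\alpha_1,\alpha_2)$ is the projection of a polyhedron with $O(n\log n)$ variables and inequalities. Restricting the auxiliary variables to a box that contains a preimage of each vertex does not change the projection. After shifting these variables and adding slacks, Corollary~\ref{cor:small} applies.

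(ii) Use the Cauchy--Schwarz inequality and \eqref{eq:w} for the terms $i\le s$ of $S(\x)$, and $w_i^2\le3\log(en/s)$ together with $\|\x\|_1=1$ for the others. This gives $\nu_2(\x)\le S(\x)\le2\sqrt{3\log(en/s)}$. Multiply by $\nu_1(\x)\le2\sqrt s\,\x\T\x$.

(iii) Lemma~\ref{lem:conc} gives $\|\Db\|_\diamond\le\theta$ with probability at least $1-\beta$. The claims follow from the definition of $r_\diamond$ and \eqref{eq:inner}.
\end{proof}

\begin{remark}
For fixed $\beta$, the coefficient of $\x\T\x$ in the guarantee is of order at most $K\sqrt{s\log(en/s)/N}$, where $s$ does not exceed the size of the support of $\x$. This ranges from $K\sqrt{\log(en)/N}$ to $K\sqrt{n/N}$, compared with $Kn/\sqrt N$ in \cite[Theorem~B.5]{BVLZ}. We have not optimized the constants. The ball is calibrated to contain a distribution with the true mean; it need not contain the true distribution.
\end{remark}

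\subsection{Optimality; the loss of quadratic penalties}

Call a deterministic function $\pi:\Delta\to\R$ \emph{valid} if, on an event of probability at least $3/4$, we have $\x\T\Db\x\le\pi(\x)$ for all $\x\in\Delta$. Let $\bar\pi(\x)$ be the average of $\pi$ over all coordinate permutations of $\x$. The next result applies to every norm and every deterministic radius, decision-dependent or not.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, in the GOE model, every valid $\pi$ satisfies
\[
\bar\pi(\x)\ge c\,r_\diamond(\x)/\sqrt N\quad\text{for all }\x\in\Delta\,.
\]
If in addition $\pi$ is a quadratic form, then $\pi(\x)\ge c\,n^{1/4}r_\diamond(\x)/\sqrt N$ for some $\x\in\Delta$.
\end{theorem}
\begin{proof}
Since $\sqrt N\Db\sim\mathrm{GOE}(n)$, we may assume $N=1$. Below, $c_1,c_2,\dots$ are positive absolute constants. Fix $\x\in\Delta$ and let $O$ be the set of its permutations. For $\y\in O$, the variable $\y\T\Db\y$ is centered Gaussian with variance $2\|\x\|_2^4$. Validity thus gives
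\begin{equation}\label{eq:l1}
\bar\pi(\x)\ge0.9\,\|\x\|_2^2\,.
\end{equation}
The variable $Z:=\max_{\y\in O}[\y\T\Db\y-\pi(\y)]$ has variance at most $2\|\x\|_2^4$ by the Gaussian Poincar\'e inequality, and $\PP[Z\le0]\ge3/4$. By Chebyshev's inequality, $\EE Z\le2\|\x\|_2^2$. Now $\EE Z$ is convex in $\pi$, and is unchanged if $\pi$ is composed with a permutation. Averaging yields
\[
\EE\max_{\y\in O}\y\T\Db\y\le\bar\pi(\x)+2\|\x\|_2^2\le4\bar\pi(\x)\,.
\]
For $\y,\z\in O$ we have $\y\T\z\ge0$, and so
\[
\EE(\y\T\Db\y-\z\T\Db\z)^2=2\|\y-\z\|_2^2\,(\|\x\|_2^2+\y\T\z)\ge\|\x\|_2^2\,\|\y-\z\|_2^2\,.
\]
By the Sudakov--Fernique inequality \cite[Theorem~7.2.11]{Ver}, of two centered Gaussian processes the one with larger increments has the larger expected maximum. With a standard Gaussian vector $\mathbf g\in\R^n$, we obtain
\begin{equation}\label{eq:l2}
4\bar\pi(\x)\ge\|\x\|_2\,\Lambda(\x)\,,\qquad\Lambda(\x):=\EE\max_{\y\in O}\mathbf g\T\y=\sum_{i=1}^{n-1}(x_{(i)}-x_{(i+1)})\gamma_i\,,
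\end{equation}
where $\gamma_i$ is the expected sum of the $i$ largest entries of $\mathbf g$. By symmetry $\gamma_i=\gamma_{n-i}$. For $i\le n/2$, take the maxima of $i$ disjoint groups of $\lfloor n/i\rfloor\ge2$ entries. With \eqref{eq:w} this gives
\begin{equation}\label{eq:gamma}
\gamma_i\ge c_1i\sqrt{\log(en/i)}\ge c_2(w_1+\dots+w_i)\,.
\end{equation}
Let $t:=x_{(\lfloor n/2\rfloor+1)}$, and let $\h_i$ be the indicator vector of the $i$ largest entries of $\x$. Then
\[
\x-t\e=\sum_{i\le n/2}(x_{(i)}-x_{(i+1)})\h_i-\sum_{n/2<i<n}(x_{(i)}-x_{(i+1)})(\e-\h_i)\,.
\]
The triangle inequality and \eqref{eq:gamma} give $S(\x-t\e)\le\Lambda(\x)/c_2$. Also $t\sqrt n\le\sqrt2\|\x\|_2$. Hence $r_\diamond(\x)\le2\|\x\|_2\bigl(\Lambda(\x)/c_2+\sqrt2\|\x\|_2\bigr)$, and the first claim follows from \eqref{eq:l1} and \eqref{eq:l2}.

Now let $\pi$ be a quadratic form and $\Gamma:=\max_\Delta\pi/r_\diamond$. Then $\bar\pi(\x)=a\,\x\T\x+b$ on $\Delta$ for some $a,b\in\R$. If $\x_s$ is the barycenter of a face with $s$ vertices, then $\phi(s):=s\bar\pi(\x_s)=a+bs$ is positive and affine in $s$. Theorem~\ref{thm:upper}(ii) gives $\phi(1)\le7\Gamma\sqrt{\log(en)}$ and $\phi(n)\le7\Gamma\sqrt n$. For $s=\lfloor\sqrt n\rfloor\le n/2$, \eqref{eq:l2} and \eqref{eq:gamma} yield
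\[
c_3n^{1/4}\sqrt{\log(en)}\le\frac{\gamma_s}{4\sqrt s}\le\phi(s)\le\phi(1)+\frac sn\phi(n)\le14\,\Gamma\sqrt{\log(en)}\,.
\]
So $\Gamma\ge c_3n^{1/4}/14$.
\end{proof}

\section{Conclusion}

The Wasserstein distributionally robust StQP reduces to a deterministic StQP exactly when the penalty of the transport norm is piecewise linear-quadratic. For the Manhattan and cut norms the order can be kept linear in $n$. The larger class also matters statistically: it contains a norm whose out-of-sample guarantee in the GOE model is optimal up to a constant, which no quadratic penalty achieves. We have not studied the numerical behavior of these reformulations, which will depend on the constant $\rho$ in Theorem~\ref{thm:embed}.

\appendix
\section{Particular norms}\label{app:norms}

\subsection{Proof of Theorem~\ref{thm:norms}}

(i) On $\mathcal S^n$ all these norms dominate the spectral radius, so $r(\x)\le\x\T\x$. Equality is attained at $\Ub=\x\x\T/\x\T\x$ for Schatten norms, and at $\Ub=\Ib$ for operator norms.

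\medskip\noindent
(ii) For the Manhattan norm,
\[
r(\x)=\|\svec(\x\x\T)\|_\infty=x_{(1)}\max\{x_{(1)},\sqrt2x_{(2)}\}\,.
\]
We claim that $r(\x)$ is the minimum of the quadratic form $\sqrt2\,[ab+(\e\T\uv)^2-\uv\T\uv]$ subject to
\[
\uv\in\Delta\,,\quad\x\le a\e\,,\quad\x\le b\e+\uv\,,\quad0\le a\le\sqrt2b\,,\quad0\le b\le1\,.
\]
The value $r(\x)$ is attained at $a=x_{(1)}$, $b=\max\{x_{(2)},x_{(1)}/\sqrt2\}$ and $\uv=\e_i$, where $x_i=x_{(1)}$. Conversely, for any feasible point put $\delta:=1-\uv\T\uv\ge1-u_{(1)}$. All entries of $\uv$ but one are at most $\delta$, so $x_{(2)}\le b+\delta$. Since $x_{(1)}\le\min\{1,a,\sqrt2b\}$, we get
\[
r(\x)\le\sqrt2x_{(1)}(b+\delta)\le\sqrt2(ab+\delta)\,,
\]
as claimed. Including $\x\in\Delta$ and $2n+2$ slack variables, Corollary~\ref{cor:small} applies with $k=4n+4$ and $l=2n+4$.

The cut norm equals $\max\{|\uv\T\Ub\vv|:\uv,\vv\in[0,1]^n\}$. Hence $r(\x)\le x_{(1)}^2$, with equality at $\Ub=\e_i\e_i\T$. So $r(\x)=\min\{a^2:\x\le a\e,\ 0\le a\le1\}$, and Corollary~\ref{cor:small} applies with $k=2n+2$ and $l=n+2$.

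\medskip\noindent
(iii) For $q\in\{2,\infty\}$ the penalty is quadratic, as shown in \cite{BVLZ}, and $q=1$ is covered by (ii). Let $1<q<\infty$ and $t:=q/(q-1)>1$. If $r$ is PLQ, then it is a quadratic form on an initial segment of the edge from $\e_1$ to $\e_2$. Consequently
\[
(1+\sigma)^2\,r\Bigl(\frac{\e_1+\sigma\e_2}{1+\sigma}\Bigr)=\bigl(1+2^{t/2}\sigma^t+\sigma^{2t}\bigr)^{1/t}=1+\frac{2^{t/2}}t\sigma^t+o(\sigma^t)
\]
is a polynomial of degree at most two for small $\sigma\ge0$. This forces $t=2$.

\medskip\noindent
(iv) Here $r(\x)$ is the sum of the four largest among the $n^2$ products $x_ix_j$, because symmetrizing a matrix changes neither its quadratic form nor the validity of the two bounds. On the triangle spanned by $\e_1,\e_2,\e_3$, in the region $x_1>x_2>x_3>0$, we get
\[
r(\x)=x_1^2+2x_1x_2+\max\{x_2^2,x_1x_3\}\,.
\]
This function is nondifferentiable along an arc of the nondegenerate conic $x_2^2=x_1x_3$. A PLQ function on a triangle is smooth outside finitely many lines, so $r$ is not PLQ.\qed

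\subsection{The form \eqref{eq:main} can require exponential order}

\begin{proposition}\label{prop:exp}
For the Manhattan norm, any $(k,\Mb,\Tb)$ as in Theorem~\ref{thm:main}(b) has $k\ge2^n-1-n-\binom n2$.
\end{proposition}
\begin{proof}
Given $\x_0\in\Delta$, take $\theta=1$ and $\overline\Qb$ with $\x\T\overline\Qb\x=\tau\|\x-\x_0\|_2^2$ on $\Delta$. Letting $\tau\to\infty$ in \eqref{eq:main} shows, by compactness, that \eqref{eq:lift} holds with $g=r$.

Let $\x_0$ be the barycenter of the face spanned by the $\e_i$, $i\in I$, where $|I|\ge3$. Let $\y$ attain the minimum in \eqref{eq:lift} at $\x_0$. Choose $j$ with $y_j>0$, and put $\dv:=\e_j-\y$ and $\h:=\Tb\dv$. For small $t>0$ we have $\y\pm t\dv\in\Delta_k$. So $\h$ is supported in $I$, its entries sum to zero, and
\[
r(\x_0+t\h)+r(\x_0-t\h)-2r(\x_0)\le2t^2\dv\T\Mb\dv\,.
\]
Near $\x_0$ we have $r(\x)=\sqrt2x_{(1)}x_{(2)}$. If $\h\ne\bm0$, then, as $|I|\ge3$, the two largest of the numbers $h_i$, $i\in I$, have a positive sum, and the same holds for $-\h$. The left side is then at least a positive multiple of $t$ for small $t$, which is impossible. Hence $\h=\bm0$, and $\x_0$ is the $j$-th column of $\Tb$. Counting the sets $I$ completes the proof.
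\end{proof}

\section{A uniform concentration bound}

\begin{lemma}\label{lem:conc}
Under Assumption~\ref{ass}, $\|\Db\|_\diamond\le256K\sqrt{\log(2/\beta)/N}$ with probability at least $1-\beta$.
\end{lemma}
\begin{proof}
For $0\le j\le\log_2n$ put $h_j:=2^j\log(en/2^j)$, and let $V_j$ be the set of vectors $t\e+\z$, where $t\in\R$ and $\z$ has at most $s_j:=\min\{2^{j+1},n\}$ nonzero entries. It is a union of $\binom n{s_j}\le e^{2h_j}$ subspaces of dimension at most $s_j+1\le3h_j$. The bounds $e^{2h_j}$ and $3h_j$ also hold for $V_{-1}:=\R\e$ and $h_{-1}:=1$.

The unit sphere of a $d$-dimensional subspace has a $\frac14$-net with at most $9^d$ points. The maximum of $|\uv\T\Db\vv|$ over two such spheres is at most twice the maximum over their nets \cite[Sections~4.2 and~4.4]{Ver}. At level $j$ there are at most $(e^{2h_j}9^{3h_j})^2\le e^{18h_j}$ pairs of net points. For each pair, Assumption~\ref{ass} gives $\PP[|\uv\T\Db\vv|>K\tau/\sqrt N]\le2e^{-\tau^2/2}$. Take $\tau^2=38h_j+2\log(2/\beta)\le64h_j\log(2/\beta)$. The total failure probability is at most $\beta\sum_{j\ge-1}e^{-h_j}\le\beta$. So with probability at least $1-\beta$,
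\begin{equation}\label{eq:levels}
|\uv\T\Db\vv|\le\eta\sqrt{h_j}\,\|\uv\|_2\|\vv\|_2\quad\text{for all $j$ and all }\uv,\vv\in V_j\,,
\end{equation}
where $\eta:=16K\sqrt{\log(2/\beta)/N}$.

Let $\uv\in\R^n$, let $t$ attain the minimum in $\nu_2(\uv)$, and put $\z:=\uv-t\e$. Then $S(\z)\le S(\uv)$, so by \eqref{eq:w}
\[
n|t|\le S(t\e)\le2S(\uv)\le2\sqrt{3n}\,\|\uv\|_2\,.
\]
Put $\uv_{-1}:=t\e$. For $j\ge0$, let $\uv_j$ retain the entries of $\z$ whose absolute values have rank $i$ with $2^j\le i<2^{j+1}$, and be zero elsewhere. Then $\uv=\sum_j\uv_j$, and both $\uv_j$ and the partial sum $\uv_{\le j}$ lie in $V_j$. Each entry of $\uv_{\le j}$ equals either $t$ or the corresponding entry of $\uv$, so
\[
\|\uv_{\le j}\|_2\le(\|\uv\|_2^2+nt^2)^{1/2}\le4\|\uv\|_2\,.
\]
For $j\ge0$, monotonicity of $w_iz_{(i)}$ gives
\[
\sqrt{h_j}\,\|\uv_j\|_2\le2^jw_{2^j}z_{(2^j)}\le2\sum_{2^{j-1}<i\le2^j}w_iz_{(i)}\,.
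\]
Hence $\sum_{j\ge-1}\sqrt{h_j}\|\uv_j\|_2\le|t|\sqrt n+2S(\z)\le2\nu_2(\uv)$. Decompose $\vv$ in the same way. Since the sets $V_j$ are nested, \eqref{eq:levels} yields
\[
|\uv\T\Db\vv|=\Bigl|\sum_j\bigl(\uv_{\le j}\T\Db\vv_j+\uv_j\T\Db\vv_{<j}\bigr)\Bigr|\le8\eta\bigl(\|\uv\|_2\,\nu_2(\vv)+\nu_2(\uv)\,\|\vv\|_2\bigr)\,.
\]
As $\|\cdot\|_2\le\nu_1$, we conclude that $\|\Db\|_\diamond\le16\eta$.
\end{proof}

\end{document}
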